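# Minimax Optimality of the Probability Flow ODE in Polylogarithmically Many First-Order Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order probability flow ODE sampler is known to be nearly minimax optimal in total variation for subgaussian targets with $\beta$-Hölder densities, $\beta\le2$, if it runs for about $n^{\beta/(d+2\beta)}$ iterations. Here $n$ is the sample size and $d$ is the dimension. We prove that $O(d^2\log^4n)$ iterations of the same update suffice. The error is then $O(n^{-\beta/(d+2\beta)})$, the minimax rate with no logarithmic loss. This holds for every $\beta>0$ under a finite moment condition, with no density lower bound and no knowledge of the smoothness or tail parameters. An oracle that runs the update with the true scores cannot do this: it needs polynomially many iterations even for a Gaussian target. Our estimator consists of the exact scores of one fitted mixture, whose weights are calibrated to cancel the discretization error. The main technical result is that the logarithmic density error of the sampler is a contraction as a function of the log-weights.

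## 1 Introduction

A diffusion model adds Gaussian noise to data, estimates the score functions of the noisy distributions, and uses the estimates to turn noise back into data. The last stage can be run deterministically by discretizing the probability flow ODE (Song et al., 2021b), as in DDIM (Song et al., 2021a). Two resources determine how useful the resulting sampler is.

- *Training data.* The sample size $n$ limits how well the target can be learned.
- *Iterations.* Each generated point costs one score evaluation in each of about $K$ steps.

**The usual error decomposition.** Existing analyses bound the sampling error by a discretization error plus a score estimation error. For the first-order ODE sampler, the discretization error in total variation (TV) is $\widetilde O(d/K)$ (Li et al., 2024). Making this term as small as the statistical error forces $K$ to grow polynomially in $n$.

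### 1.1 End-to-end sampling guarantees

For densities of smoothness $\beta$ on $\mathbb R^d$, the benchmark is the minimax TV rate $n^{-\beta/(d+2\beta)}$. Stochastic samplers attain it up to logarithms for densities bounded below on a cube (Oko et al., 2023), and for subgaussian densities with $\beta\le2$ (Zhang et al., 2024). Dou et al. (2024) removed the logarithms in the first setting for the continuous-time sampler. Gao and Jiao (2026) obtained near-optimal rates in both settings with neural networks and an Euler–Maruyama sampler. Yu and Yu (2026) treated heavy tails.

The closest work is Cai and Li (2025), which concerns the deterministic update (1) below. For subgaussian $\beta$-Hölder densities with $\beta\le2$, their Theorem 1 gives a softly thresholded kernel score estimator satisfying

$$
\mathbb E[\mathsf{TV}(p_Y,p^\star)]\le Cn^{-\frac{\beta}{d+2\beta}}(\log n)^{\frac{d+1}2}\log K
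\qquad\text{if}\qquad K\ge n^{\frac\beta{d+2\beta}}(\log K)^3 .
$$

Two limitations remain.

- *Polynomially many iterations.* More accurate score estimation does not remove this requirement. Even the true scores leave an error of order $1/K$ (Proposition 1).
- *Statistical restrictions.* The bound loses logarithmic factors, needs subgaussian tails, and requires $\beta$ to be known and at most two.

This leads to the question studied here:

> *Can the first-order ODE sampler attain the minimax rate when its step size is far larger than that rate?*

### 1.2 This paper

We show that it can. We keep the update rule, the Gaussian initialization and the output of Cai and Li (2025), and change the score estimator and the learning rates.

| | Cai and Li (2025) | Theorem 1 below |
|---|---|---|
| Iterations | $K\ge n^{\frac\beta{d+2\beta}}(\log K)^3$ | $K\ge C_0d^2(\log n)^4$ |
| TV error | $n^{-\frac\beta{d+2\beta}}(\log n)^{\frac{d+1}2}\log K$ | $n^{-\frac\beta{d+2\beta}}$ |
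| Smoothness | $0<\beta\le2$, known | any $\beta>0$, unknown |
| Tails | subgaussian | one moment of order above $d+d^2/\beta$ |

The idea is to make the two errors cancel. Driven by the exact scores of a mixture with weights $w$, the sampler outputs that mixture multiplied by an explicit factor $e^{-R_w}$. Given a density estimate $q$, we therefore seek weights with $w\approx qe^{R_w}$. We prove that this fixed-point problem is a contraction once $K\gtrsim d^2\log^4n$.

The gain is in the number of score evaluations. The mixture has $n^{O(d)}$ components, and we do not claim a reduction in total arithmetic cost.

### 1.3 Other related work

**Faster samplers.** Higher-order solvers improve the dependence of $K$ on the accuracy (Huang et al., 2025; Wei and Huang, 2026). Gatmiry et al. (2026) and Chen et al. (2026) obtain polylogarithmic dependence, by collocation and by rejection sampling respectively. These methods change the sampler and take accurate scores as given. Distillation instead replaces scores by learned transport maps (Salimans and Ho, 2022), and Wang et al. (2026) give finite-sample Wasserstein bounds for a related one-step model. Our sampler remains first order, and its vector fields remain the scores of one forward process.

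**Bias correction.** Modifying a vector field so that a low-order integrator becomes more accurate is an established idea (Chartier et al., 2007). Our weight update resembles iterative Boltzmann inversion (Reith et al., 2003). We track density ratios along trajectories as in Li et al. (2024). We derive spatial regularity from stability and translation invariance, a device familiar from monotone difference schemes (Crandall and Majda, 1980).

**Density estimation.** Our preliminary estimate $q$ uses location-dependent bandwidths (Terrell and Scott, 1992) and minimum-distance selection (Yatracos, 1985; Devroye and Lugosi, 2001). The effect of tails on density estimation is studied by Goldenshluger and Lepski (2014). This part of the argument is classical. The new part is that a short first-order sampler can reproduce such an estimate to polynomial accuracy.

### 1.4 Notation and organization

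**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $J_T$ for the Jacobian of $T$, and $\varphi_t$ for the density of $\mathcal N(0,tI_d)$. The vector $G$ is always standard Gaussian, and $\mathsf{TV}(p,q)=\frac12\|p-q\|_{L^1}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants in $\lesssim$ and $O(\cdot)$ are absolute in all proofs. The letter $C$ denotes a constant that may depend on $d$ and on the parameters in Section 2.2.

**Organization.** Section 2 sets up the problem, and Section 3 states the algorithm and its guarantees. Section 4 gives the steps of the analysis, and Section 5 discusses open questions. The appendices contain all remaining proofs.

## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** We observe independent samples $X^{(1)},\dots,X^{(n)}$ from a density $p^\star$. Given learning rates $\alpha_1,\dots,\alpha_K\in(0,1)$, put $\overline\alpha_k=\prod_{j\le k}\alpha_j$ and $t_k=(1-\overline\alpha_k)/\overline\alpha_k$. The forward process has marginals

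$$X_k\overset{\mathrm d}=\sqrt{\overline\alpha_k}\,(X_0+\sqrt{t_k}\,G),$$

where $X_0\sim p^\star$ is independent of $G$ and of the data. The score of $X_k$ is $s_{X_k}=\nabla\log p_{X_k}$.

**ODE-based sampling process.** Given estimates $\widehat s_{X_k}$, draw $Y_K\sim\mathcal N(0,I_d)$ and compute

$$
Y_{k-1}=\frac1{\sqrt{\alpha_k}}\Big(Y_k+\frac{1-\alpha_k}2\,\widehat s_{X_k}(Y_k)\Big),\quad k=K,\dots,2;\qquad Y=\frac{Y_1}{\sqrt{\alpha_1}}.\tag{1}
$$

We write $p_Y$ for the law of $Y$ given the training data.

**Change of variables.** Let $p_t=p^\star*\varphi_t$ and $s_t=\nabla\log p_t$. Then $s_{X_k}(x)=\overline\alpha_k^{-1/2}s_{t_k}(x/\sqrt{\overline\alpha_k})$. Accordingly, we construct estimates $\widehat s_t$ and set

$$
\widehat s_{X_k}(x)=\overline\alpha_k^{-1/2}\,\widehat s_{t_k}(x/\sqrt{\overline\alpha_k}).\tag{2}
$$

Since $(1-\alpha_k)/\overline\alpha_k=t_k-t_{k-1}$, the variables $z_k=Y_k/\sqrt{\overline\alpha_k}$ satisfy

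$$
z_K\sim\varphi_{1+t_K},\qquad z_{k-1}=z_k+\frac{t_k-t_{k-1}}2\,\widehat s_{t_k}(z_k),\qquad Y=z_1.\tag{3}
$$

### 2.2 Assumptions

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$.

**Assumption 1 (Hölder smoothness).** For some $\beta,L>0$, the density $p^\star$ is $\lfloor\beta\rfloor$ times differentiable, and

$$|\partial^sp^\star(x)-\partial^sp^\star(y)|\le L\|x-y\|^{\beta-\lfloor\beta\rfloor}$$

for all $x,y\in\mathbb R^d$ and all multi-indices $s$ of order $\lfloor\beta\rfloor$.

**Assumption 2 (Finite moment).** For some $\kappa>d+d^2/\beta$ and $M<\infty$, one has $\mathbb E\|X_0\|^\kappa\le M$.

Subgaussian distributions have all moments, so these assumptions include every target covered by Cai and Li (2025). The density may vanish.

## 3 Results

### 3.1 Algorithm

**Learning rates.** We use the geometric schedule

$$
t_k=n^{-6}(1+2\lambda)^{k-1},\qquad\overline\alpha_k=\frac1{1+t_k},\qquad\text{where }(1+2\lambda)^{K-1}=n^{12}.\tag{4}
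$$

Thus $t_1=n^{-6}$ and $t_K=n^6$.

**Pilot density.** For each integer $j\ge0$, fix a bounded kernel $\mathsf K_j$ supported on the unit ball such that $\int\mathsf K_jP=P(0)$ for every polynomial $P$ of degree at most $j$. The Riesz representer of $P\mapsto P(0)$ in this polynomial space is one such kernel.

Put $n'=\lceil n/2\rceil$. For $i,j\in\{0,\dots,n\}$ and $\xi\in\{1/n,2/n,\dots,n\}$, let

$$
\widetilde f(x)=\frac{\mathbf 1\{\|x\|_\infty\le n\}}{n'h(x)^d}\sum_{l=1}^{n'}\mathsf K_j\Big(\frac{X^{(l)}-x}{h(x)}\Big),\qquad h(x)=2^{-i}(1+\|x\|)^{-\xi}.\tag{5}
$$

Normalize the positive part of each $\widetilde f$ to a density, using the uniform density on $[-n,n]^d$ if the positive part has integral zero. Call the resulting finite family $\mathcal F$.

Let $\widehat P$ be the empirical law of the remaining observations, and let $\mathcal Y$ consist of the sets $\{f>f'\}$ with $f,f'\in\mathcal F$. Choose $\nu\in\mathcal F$ to minimize $\max_{B\in\mathcal Y}|\int_B\nu-\widehat P(B)|$, breaking ties in a fixed order. The pilot density is

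$$
q=\nu*\mathsf{Lap}_n,\qquad\mathsf{Lap}_n(x)=(n/2)^de^{-n\|x\|_1}.\tag{6}
$$

**Mixtures and their discretization defect.** A *weight vector* $w=(w_a)_{a\in\mathbb R^d}$ is nonnegative and finitely supported, with total mass $|w|>0$. Define

$$
p_{w,t}(x)=\frac1{|w|}\sum_aw_a\varphi_t(x-a),\qquad T_{w,k}(x)=x+\frac{t_k-t_{k-1}}2\nabla\log p_{w,t_k}(x).\tag{7}
$$

The map $T_{w,k}$ is a smooth gradient field with Jacobian at least $I_d/2$, by (18) below. It is therefore a diffeomorphism of $\mathbb R^d$, and inverting it is a strongly convex minimization problem.

The *trajectory ending at $x$* is defined by $x_1=x$ and $x_k=T_{w,k}^{-1}(x_{k-1})$. The one-step and total *defects* are

$$
r_{w,k}(y)=\log\frac{p_{w,t_{k-1}}(T_{w,k}(y))\det J_{T_{w,k}}(y)}{p_{w,t_k}(y)},\qquad R_w(x)=\sum_{k=2}^Kr_{w,k}(x_k).\tag{8}
$$

If the maps $T_{w,K},\dots,T_{w,2}$ are applied to a draw from $p_{w,t_K}$, the change-of-variables formula shows that the output has density

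$$
\rho_w=p_{w,t_1}e^{-R_w}.\tag{9}
$$

**Score estimator.** Let $\Delta=n^{-5}$ and $\mathcal A=\Delta\mathbb Z^d\cap[-2n,2n]^d$. For $a\in\mathcal A$, set

$$
Q_a=a+[-\Delta/2,\Delta/2)^d,\qquad q_a=\int_{Q_a}q,\qquad\chi_a=1\wedge\big(0\vee\log(n|\mathcal A|q_a)\big).
$$

The cutoff $\chi$ switches off the correction on cells of negligible mass. For $v\in\mathbb R^{\mathcal A}$, define

$$
w^v_a=q_ae^{v_a},\qquad\Gamma(v)_a=\chi_aR_{w^v}(a),\qquad a\in\mathcal A.\tag{10}
$$

Starting from $v^{(0)}=0$, iterate $v^{(j+1)}=\Gamma(v^{(j)})$. The estimator is

$$
\widehat w=w^{v^{(\lceil\log n\rceil)}},\qquad\widehat s_t=\nabla\log p_{\widehat w,t}.\tag{11}
$$

> **Algorithm 1: ODE sampler with calibrated scores**
>
> 1. Set the learning rates by (4), and compute the pilot density (6).
> 2. Run $\lceil\log n\rceil$ rounds of (10), and define the scores by (11) and (2).
> 3. Draw $Y_K\sim\mathcal N(0,I_d)$, run (1), and return $Y$.

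Steps 1 and 2 are performed once. Only Step 3 is repeated for each new sample.

### 3.2 Theoretical guarantees

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge2$, and $K\ge C_0d^2(\log n)^4$. Then the output of Algorithm 1 satisfies*

$$
\mathbb E[\mathsf{TV}(p_Y,p^\star)]\le Cn^{-\frac\beta{d+2\beta}}.\tag{12}
$$

*Moreover, for every $1\le k\le K$,*

$$
\mathbb E\Big[1\wedge\Big(\sqrt{1-\overline\alpha_k}\,\big\|\widehat s_{X_k}(X_k)-s_{X_k}(X_k)\big\|\Big)\Big]\le C\sqrt{\log n}\,\Big(n^{-\frac\beta{d+2\beta}}+\frac{(\log n)^4}K\Big).\tag{13}
$$

*Here $C=C(d,\beta,L,\kappa,M)$. The expectations are over the training data and, in (13), also over $X_k$.*

We comment on four aspects of this result.

- *Exact minimax rate.* The law $p_Y$ is a density estimator. When $L$ and $M$ are large enough, every density estimator has worst-case risk at least a constant times $n^{-\beta/(d+2\beta)}$ over this class (Yang and Barron, 1999; Tsybakov, 2009). Thus (12) is optimal up to a constant.
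- *Exponentially fewer iterations.* The requirement on $K$ is polylogarithmic in $n$ and independent of the target class.
- *Adaptivity.* The algorithm uses none of $\beta,L,\kappa,M$.
- *Scores of one model.* If arbitrary vector fields were allowed in (1), a single step could encode any transport map. Here all fields are exact scores of one distribution, whose weights differ from the pilot weights by factors $\exp(O(d^2\log^4n/K))$. By (13), they estimate the true scores consistently once, for example, $K\ge C_0d^2(\log n)^5$.

The next result shows that some score bias is necessary. Its first part is an elementary calculation of a familiar kind; see Hurault et al. (2026) for detailed Gaussian discretization formulas.

**Proposition 1.** *Let $p^\star=\mathcal N(0,I_d)$, and take any learning rates with $\overline\alpha_K\le1/2$. There is an absolute constant $c>0$ such that the following hold.*

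*(a) With the true scores, (1) satisfies $\mathsf{TV}(p_Y,p^\star)\ge c/K$. The same holds with the true scores of a forward process started from $p^\star*\varphi_\tau$, for any $\tau>0$.*

*(b) If also $\sum_k(\log\alpha_k)^2\le1$, then any fixed measurable score estimates satisfy*

$$
\mathsf{TV}(p_Y,p^\star)+\mathbb E\Big[1\wedge\sum_{k=2}^K(1-\alpha_k)\big\|\widehat s_{X_k}(Y_k)-s_{X_k}(Y_k)\big\|\Big]\ge\frac cK.
$$

In particular, an oracle using the true scores needs order $n^{\beta/(d+2\beta)}$ iterations to match (12). The proof is in Appendix A.4.

## 4 Analysis

The proof has three steps. We show that the defect is stable under changes of the weights, deduce that the calibrated sampler reproduces the pilot, and bound the error of the pilot.

### 4.1 Preparation

Throughout Steps 1 and 2 and their proofs, we assume $n\ge d\vee n_0$ and $K\ge C_0d^2(\log n)^4$, where $n_0$ is a large absolute constant. In those steps $n$ is only an accuracy parameter. We repeatedly use

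$$
\|\varphi_t(\cdot-y)-\varphi_t\|_{L^1}\le\|y\|/\sqrt t,\tag{14}
$$

which follows by integrating the directional derivative of $\varphi_t$.

**Properties of the learning rates.** Put

$$
\delta=\frac\lambda{1+2\lambda},\qquad\gamma=\frac\lambda{1+\lambda},\qquad\Lambda=9d\log n,\qquad\eta=\frac{C_1d^2(\log n)^4}K.\tag{15}
$$

We first choose the absolute constant $C_1$ large. We then choose $C_0$ large, so that in particular $\eta\le1/8$. Since $\log(1+2\lambda)=12\log n/(K-1)$,

$$
6\log n\le K\lambda\le7\log n,\qquad1\le K\gamma\le\Lambda,\qquad K\lambda^2\Lambda^2\lesssim\eta/C_1.\tag{16}
$$

We also have $(t_k-t_{k-1})/2=\delta t_k$, $\ \delta/(1-\delta)=\gamma$, and $(1+2\lambda)(1-\delta)^2=1+\lambda\delta$.

**Posterior quantities.** Define

$$
\ell_{w,k}(x)=-\log\big((2\pi t_k)^{d/2}p_{w,t_k}(x)\big).
$$

Keeping a single term of the mixture gives, for every atom $a$,

$$
0\le\ell_{w,k}(x)\le\log\frac{|w|}{w_a}+\frac{\|x-a\|^2}{2t_k}.\tag{17}
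$$

For fixed $w,k,x$, let $U_a=(a-x)/\sqrt{t_k}$. The posterior law of the atom is

$$
\mathsf P(a)=e^{\ell_{w,k}(x)}\,\frac{w_a}{|w|}\,e^{-\|U_a\|^2/2}.
$$

The symbols $\mathsf E$, $\mathsf{Var}$ and $\mathsf{Cov}$ refer to this law. Set

$$
m=\mathsf EU,\qquad W=U-m,\qquad\Sigma=\mathsf E[WW^\top],\qquad V=\langle U,W\rangle-\operatorname{tr}\Sigma,
$$

so that $\mathsf EV=0$. Differentiating (7) gives

$$
T_{w,k}(x)=x+\delta\sqrt{t_k}\,m,\qquad J_{T_{w,k}}(x)=(1-\delta)(I_d+\gamma\Sigma).\tag{18}
$$

**The one-step defect.** Let $\psi(y)=e^{-y}-1+y$. Every term in the following identity is of second order in $\lambda$.

**Lemma 1.** *Let $2\le k\le K$ and $x'=T_{w,k}(x)$. Then $\ell_{w,k}(x)\le2\ell_{w,k-1}(x')$, and*

$$
r_{w,k}(x)=\frac d2\log(1+\lambda\delta)+\big[\log\det(I_d+\gamma\Sigma)-\lambda\operatorname{tr}\Sigma\big]+\log\big(1+\mathsf E\psi(\lambda V)\big)-\frac{\lambda\delta}2\|m\|^2.\tag{19}
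$$

*If $\ell_{w,k}(x)\le B$ for some $d\le B\le1/(2\lambda)$, then*

$$
\begin{gathered}
\mathsf E\|U\|^8\lesssim B^4,\qquad\lambda V\ge-1,\qquad|r_{w,k}(x)|\lesssim\lambda^2B^2,\\
\ell_{w,k}(x)\le\ell_{w,k-1}(x')+O(\lambda^2B^2).
\end{gathered}\tag{20}
$$

All lemmas are proved in Appendix B.

### 4.2 Step 1: Stability of the defect

A density lower bound at the endpoint controls the whole trajectory.

**Lemma 2.** *If $\ell_{w,1}(x)\le\Lambda$, then the trajectory ending at $x$ satisfies $\ell_{w,k}(x_k)\le2\Lambda$ for all $k$. Moreover, $|R_w(x)|\le\eta$.*

The central estimate says that the derivative of the defect is as small as the defect itself. A dot denotes $\mathrm d/\mathrm d\theta$, and a subscript $k$ on a posterior quantity means that it is evaluated at $(w,k,x_k)$.

**Lemma 3.** *Let $(w(\theta),x(\theta))$ be a smooth path along which the support of $w$ is fixed, and put $f_a=\dot w_a/w_a$. Whenever $\ell_{w,1}(x)\le\Lambda$,*

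$$
\Big|\frac{\mathrm d}{\mathrm d\theta}R_w(x)\Big|\le\eta\Big(\frac{\|\dot x\|}{\sqrt{t_1}}+\max_{2\le k\le K}(\mathsf E_kf^2)^{1/2}\Big).\tag{21}
$$

**Roadmap for the proof of Lemma 3.** Changing the weights moves the entire trajectory, and a Gronwall bound on this motion would be far too large. We instead use $u_k=\dot x_k/\sqrt{t_k}$ and $g_k=f+\langle U_k,u_k\rangle$. The function $g_k$ is the total change in the unnormalized posterior log-weights. We prove the energy inequality

$$
\|u_k\|^2+\gamma\mathsf{Var}_k(g_k)\le\|u_{k-1}\|^2+\gamma\mathsf{Var}_k(f).\tag{22}
$$

It telescopes with no multiplicative loss, and its left side contains the two quantities needed to differentiate (19).

The integrated form of Lemma 3 allows the weights to differ arbitrarily on a set of very small mass.

**Lemma 4.** *Let $w,w'$ be weight vectors with $\ell_{w,1}(x)\vee\ell_{w',1}(x)\le\Lambda$. Suppose that $e^{-\omega}w_a\le w'_a\le e^\omega w_a$ for all $a$ outside a set $E$, where $0\le\omega\le1$. Suppose also that $\sum_{a\in E}(w_a+w'_a)\le\varepsilon\,(|w|\wedge|w'|)$. Then*

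$$
|R_w(x)-R_{w'}(x)|\le\eta\big(2\omega+4e^\Lambda\sqrt\varepsilon\big).
$$

### 4.3 Step 2: Convergence guarantee

Contraction alone is not enough, because (9) involves the weights after smoothing at time $t_1$. The calibrated weights must also vary slowly at that scale.

Call $a,a'\in\mathcal A$ *neighbors* if $\|a-a'\|_1=\Delta$, and define

$$
\mathcal V=\big\{v\in\mathbb R^{\mathcal A}:\ \|v\|_\infty\le\eta,\ \ |v_a-v_{a'}|\le n\Delta\text{ for all neighbors }a,a'\big\}.
$$

**Proposition 2.** *Let $\nu$ be any probability measure on $[-n,n]^d$, and let $q=\nu*\mathsf{Lap}_n$. Then $\Gamma$ maps $\mathcal V$ into itself, and*

$$\|\Gamma(v)-\Gamma(v')\|_\infty\le\tfrac14\|v-v'\|_\infty\qquad\text{for all }v,v'\in\mathcal V.$$

The proof, in Appendix A.1, uses translation invariance. Moving the endpoint by one lattice step is the same as translating the weights, so Lemma 4 also controls spatial increments of the defect.

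We must also show that the sampler rarely reaches cells where the correction is switched off.

**Lemma 5.** *For every weight vector $w$ supported on $\mathcal A$ and every Borel set $S$,*

$$\int_S\rho_w\le e\Big(\int_Sp_{w,t_1}+\frac1n\Big).$$

These facts give a deterministic guarantee for an arbitrary pilot. It is proved in Appendix A.2.

**Theorem 2.** *Let $n\ge d\vee n_0$ and $K\ge C_0d^2(\log n)^4$. Let $\nu$ be any probability measure on $[-n,n]^d$, and let $q=\nu*\mathsf{Lap}_n$. The sampler (1), with learning rates (4) and scores (11), satisfies*

$$
\mathsf{TV}(p_Y,q)\lesssim\frac1n,\qquad\sup_{t\ge t_1/2}\|p_{\widehat w,t}-q*\varphi_t\|_{L^1}\lesssim\eta+\frac1n.\tag{23}
$$

### 4.4 Step 3: Estimation guarantees

The error of the pilot is bounded in Appendix A.3.

**Proposition 3.** *Under Assumptions 1 and 2, the pilot (6) satisfies $\mathbb E\|q-p^\star\|_{L^1}\le Cn^{-\beta/(d+2\beta)}$.*

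For (13), we convert density error into score error.

**Lemma 6.** *For every weight vector $w$ and every $t>0$,*

$$
\int\Big(1\wedge\big(\sqrt t\,\|\nabla\log p_{w,t}-s_t\|\big)\Big)p_t\lesssim\sqrt{d+\log n}\ \|p_{w,t/2}-p_{t/2}\|_{L^1}+\frac1n.
$$

### 4.5 Proof of Theorem 1

The left sides of (12) and (13) are at most one. By enlarging $C$, we may therefore assume $n\ge d\vee n_0$.

For every realization of the data, $\nu$ is supported on $[-n,n]^d$. Theorem 2 and Proposition 3 give

$$
\mathbb E[\mathsf{TV}(p_Y,p^\star)]\le\mathbb E[\mathsf{TV}(q,p^\star)]+O(1/n)\le Cn^{-\frac\beta{d+2\beta}}.
$$

Since convolution contracts $L^1$, the second part of (23) gives

$$\|p_{\widehat w,t_k/2}-p_{t_k/2}\|_{L^1}\lesssim\eta+1/n+\|q-p^\star\|_{L^1}.$$

By (2), the left side of (13) is the expectation of the integral in Lemma 6 with $w=\widehat w$ and $t=t_k$. That lemma and Proposition 3 prove (13). ∎

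## 5 Discussion

The first-order probability flow ODE sampler can attain the exact minimax rate in polylogarithmically many iterations. Its polynomial iteration requirement comes from insisting on nearly unbiased scores, and it disappears after a small reweighting of the fitted distribution.

Several questions remain. First, we do not know the optimal number of iterations for calibrated models, and we do not claim that $d^2\log^4n$ is sharp. Second, calibration on a lattice is expensive, and a similar guarantee for a compact neural parametrization would be more useful in practice. Third, the statistical rate depends on the ambient dimension. Since Theorem 2 accepts any pilot, it may also be combined with estimators that exploit additional structure.

## A Proof of theorems

### A.1 Analysis of the calibration (proof of Proposition 2)

**Step 1: Facts about the pilot.** Every translate of $\log\mathsf{Lap}_n$ is $n$-Lipschitz in $\|\cdot\|_1$. The corresponding ratio bound survives averaging over $\nu$, so

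$$
|\log q(x)-\log q(y)|\le n\|x-y\|_1.\tag{24}
$$

For neighbors $a,a'$, it follows that $|\log q_a-\log q_{a'}|\le n\Delta$ and $|\chi_a-\chi_{a'}|\le n\Delta$.

Since $\nu$ is supported on $[-n,n]^d$,

$$
\int_{\|x\|_\infty\ge2n-1}q\le\zeta:=de^{-n(n-1)},\qquad e^\Lambda\sqrt\zeta\le n^{-5}.\tag{25}
$$

The second inequality uses $d\le n$ and $n\ge n_0$. The region in (25) contains all cells $Q_a$ with $\|a\|_\infty=2n$, and all points outside $\bigcup_aQ_a$. In particular, for $v\in\mathcal V$,

$$1/2\le e^{-\eta}(1-\zeta)\le|w^v|\le e^\eta.$$

Next, $|\mathcal A|=(4n^6+1)^d\le n^{7d}$, so $\chi_a>0$ implies $q_a\ge n^{-8d}$. Thus, if $v\in\mathcal V$, $\chi_a>0$ and $\|x-a\|_\infty\le\Delta$, then (17) gives

$$
\ell_{w^v,1}(x)\le8d\log n+2\eta+\frac{d\Delta^2}{2t_1}\le\Lambda.\tag{26}
$$

**Step 2: Invariance.** Fix $v\in\mathcal V$ and write $w=w^v$. Lemma 2 and (26) give $\|\Gamma(v)\|_\infty\le\eta$.

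Let $a,a'$ be neighbors. If $\chi_a=\chi_{a'}=0$, then both coordinates of $\Gamma(v)$ vanish. Otherwise, (26) holds at both $a$ and $a'$.

Put $y=a'-a$ and define the translated weights $w'_b=w_{b+y}$. Then $p_{w',t}(x)=p_{w,t}(x+y)$ and $T_{w',k}(x)=T_{w,k}(x+y)-y$. Hence

$$
R_{w'}(a)=R_w(a'),\qquad\ell_{w',1}(a)=\ell_{w,1}(a')\le\Lambda.
$$

Let $E$ be the symmetric difference of $\mathcal A$ and $\mathcal A-y$. Outside $E$, the two weight vectors agree up to a factor $e^{\pm2n\Delta}$. On $E$, each consists of weights of $w$ at boundary points of $\mathcal A$. By (25), their combined mass there is at most $2e^\eta\zeta\le5\zeta|w|$. Since $|w'|=|w|$ and $n\Delta=n^{-4}$, Lemma 4 yields

$$
|R_w(a)-R_w(a')|\le\eta\big(4n\Delta+4e^\Lambda\sqrt{5\zeta}\big)\le5\eta n\Delta.
$$

Consequently,

$$
|\Gamma(v)_a-\Gamma(v)_{a'}|\le|\chi_a-\chi_{a'}|\,|R_w(a')|+|R_w(a)-R_w(a')|\le6\eta n\Delta\le n\Delta.
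$$

This proves $\Gamma(v)\in\mathcal V$.

**Step 3: Contraction.** Let $v,v'\in\mathcal V$. At each $a$ with $\chi_a>0$, apply Lemma 4 with $E=\varnothing$ and $\omega=\|v-v'\|_\infty\le2\eta$. This gives $\|\Gamma(v)-\Gamma(v')\|_\infty\le2\eta\omega\le\omega/4$. ∎

### A.2 Analysis of the sampler (proof of Theorem 2)

Write $v=v^{(\lceil\log n\rceil)}$ and $w=\widehat w$. Since $0\in\mathcal V$, Proposition 2 gives

$$
v\in\mathcal V,\qquad\|\Gamma(v)-v\|_\infty\le4^{-\lceil\log n\rceil}\eta\le1/n.\tag{27}
$$

Introduce the histogram density and the fully calibrated region

$$
\overline p=\sum_{a\in\mathcal A}\frac{w_a}{|w|\Delta^d}\mathbf 1_{Q_a},\qquad\mathcal G=\bigcup_{a:\,\chi_a=1}Q_a.
$$

**Step 1: Smoothing changes the histogram very little.** By (14), for $t\ge t_1/2$,

$$
\|p_{w,t}-\overline p*\varphi_t\|_{L^1}\le\sqrt d\,\Delta/\sqrt t\lesssim1/n.\tag{28}
$$

For a coordinate vector $e_i$ and $|y|\le\Delta$,

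$$
\|\overline p(\cdot+ye_i)-\overline p\|_{L^1}
=\frac{|y|}{\Delta|w|}\sum_{b\in\Delta\mathbb Z^d}|w_{b+\Delta e_i}-w_b|
\le\frac{|y|}\Delta\big(e^{2n\Delta}-1+5\zeta\big)\le5n|y|.
$$

Here we used $v\in\mathcal V$, (24) and (25). Splitting a general shift into such shifts gives $\|\overline p(\cdot+y)-\overline p\|_{L^1}\le5n\|y\|_1$ for all $y\in\mathbb R^d$. Therefore $\|\overline p*\varphi_{t_1}-\overline p\|_{L^1}\le5nd\sqrt{t_1}\le5/n$. Together with (28), this proves

$$
\|p_{w,t_1}-\overline p\|_{L^1}\lesssim1/n.\tag{29}
$$

**Step 2: Cancellation on $\mathcal G$.** Let $x\in Q_a$ with $\chi_a=1$. By (26), Lemma 3 applies along the segment from $a$ to $x$, with the weights held fixed. Combining it with (27) gives

$$
|R_w(x)-v_a|\le\eta\sqrt d\,\Delta/\sqrt{t_1}+|\Gamma(v)_a-v_a|\le2/n.
$$

By (24), $q_a\Delta^{-d}=q(x)e^{O(1/n)}$ on every cell $Q_a$. Thus

$$
\overline p(x)e^{-R_w(x)}=\frac{q(x)}{|w|}\,e^{O(1/n)},\qquad x\in\mathcal G.
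$$

Lemma 2 gives $|R_w|\le\eta$ on $\mathcal G$. It now follows from (9) and (29) that

$$
\int_{\mathcal G}\Big|\rho_w-\frac q{|w|}\Big|\lesssim\frac1n.\tag{30}
$$

**Step 3: The complement and the normalization.** If $\chi_a<1$, then $q_a<e/(n|\mathcal A|)$. With (25), this shows that both $q$ and $\overline p$ assign mass $O(1/n)$ to $\mathcal G^{\mathrm c}$. By (29) and Lemma 5, so does $\rho_w$.

Hence (30) extends to $\|\rho_w-q/|w|\|_{L^1}\lesssim1/n$. Both $\rho_w$ and $q$ integrate to one, so $|1-1/|w||\lesssim1/n$. We conclude that $\|\rho_w-q\|_{L^1}\lesssim1/n$.

**Step 4: Initialization.** Every atom has norm at most $2n\sqrt d$, and $\varphi_{1+t_K}=\varphi_1*\varphi_{t_K}$. Comparing both initial laws with $\varphi_{t_K}$ by (14) gives

$$
\|p_{w,t_K}-\varphi_{1+t_K}\|_{L^1}\le(2n+1)\sqrt d/n^3\lesssim1/n.
$$

By (3), $p_Y$ and $\rho_w$ are the images of these two laws under the same map. TV cannot increase under a map, which proves the first bound in (23).

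Finally, $\overline p=qe^{O(\eta+1/n)}$ on $\bigcup_aQ_a$, and $q$ has mass at most $\zeta$ elsewhere. Thus $\|\overline p-q\|_{L^1}\lesssim\eta+1/n$. Combining this with (28) proves the second bound. ∎

### A.3 Analysis of the pilot (proof of Proposition 3)

Write $\varepsilon_n=n^{-\beta/(d+2\beta)}$. We may assume that $n$ exceeds a constant depending on $d,\beta,\kappa$.

**Step 1: One candidate has the optimal risk.** The interval $(d/\beta,\ \kappa/d-1)$ is nonempty by Assumption 2. Choose a grid value $\xi$ in its middle third. Take $j=\lfloor\beta\rfloor$, and take $h_0=2^{-i}$ within a factor two of $n^{-1/(d+2\beta)}$.

Let $P_x$ be the Taylor polynomial of $p^\star$ at $x$ of degree $\lfloor\beta\rfloor$. Assumption 1 gives

$$
|p^\star(x+y)-P_x(y)|\le C\|y\|^\beta.\tag{31}
$$

On $[-n,n]^d$, the bias of (5) is therefore at most $Ch(x)^\beta$. Since $\xi\beta>d$, its integral is at most $Ch_0^\beta$. The mass of $p^\star$ outside the cube is at most $Mn^{-\kappa}\le M/n$.

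For the variance, we have

$$
\operatorname{Var}\widetilde f(x)\le\frac{C\,\mathbb P(\|X_0-x\|\le h(x))}{nh(x)^{2d}}.
$$

If $\|X_0-x\|\le h(x)\le1$, then $1+\|x\|$ and $1+\|X_0\|$ differ by a factor of at most two. So $h(x)$ and $h(X_0)$ are comparable, and the set of such $x$ has volume at most $Ch(X_0)^d$. Fubini's theorem gives

$$
\int(1+\|x\|)^{\kappa-\xi d}\operatorname{Var}\widetilde f(x)\,\mathrm dx\le\frac{C\,\mathbb E(1+\|X_0\|)^\kappa}{nh_0^d}\le\frac C{nh_0^d}.
$$

Since $\kappa-\xi d>d$, Cauchy–Schwarz yields $\int(\operatorname{Var}\widetilde f)^{1/2}\le C(nh_0^d)^{-1/2}$. Hence $\mathbb E\|\widetilde f-p^\star\|_{L^1}\le C\varepsilon_n$.

Taking the positive part does not increase this error. Normalizing adds at most $|1-\int\widetilde f_+|\le\|\widetilde f_+-p^\star\|_{L^1}$, also when the uniform fallback is used. So the corresponding member of $\mathcal F$ has risk at most $C\varepsilon_n$.

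**Step 2: Selection.** We recall the minimum-distance argument. Let

$$D(f)=\max_{B\in\mathcal Y}\Big|\int_Bf-\widehat P(B)\Big|.$$

For every $f\in\mathcal F$, testing on $\{\nu>f\}$ gives

$$
\|\nu-f\|_{L^1}\le2D(\nu)+2D(f)\le4D(f)\le2\|f-p^\star\|_{L^1}+4D(p^\star).
$$

Given the first $n'$ observations, $\mathcal Y$ is a fixed family of at most $(n+1)^8$ sets. Hoeffding's inequality and a union bound give $\mathbb ED(p^\star)\lesssim\sqrt{\log n/n}\le C\varepsilon_n$. By Step 1, $\mathbb E\|\nu-p^\star\|_{L^1}\le C\varepsilon_n$.

**Step 3: Laplace smoothing.** We claim that $|p^\star(x+y)-p^\star(x)|\le C\|y\|^{\beta\wedge1}$. For $\beta\le1$ this is Assumption 1. For $\beta>1$, (31) gives $\int_{\|y\|\le1}|P_x(y)|\,\mathrm dy\le C$ uniformly in $x$. Equivalence of norms on polynomials of bounded degree then bounds $\nabla p^\star(x)$, proving the claim.

It follows that $\sup|p^\star*\mathsf{Lap}_n-p^\star|\le Cn^{-(\beta\wedge1)}$. Splitting the integral at radius $A$ gives

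$$
\mathsf{TV}(p^\star,p^\star*\mathsf{Lap}_n)=\int(p^\star-p^\star*\mathsf{Lap}_n)_+\le CA^dn^{-(\beta\wedge1)}+MA^{-\kappa}.
$$

With $A=n^{(\beta\wedge1)/(\kappa+d)}$, this is at most $C\varepsilon_n$, because

$$
(\beta\wedge1)\frac\kappa{\kappa+d}\ge(\beta\wedge1)\frac{\beta+d}{2\beta+d}\ge\frac\beta{2\beta+d}.
$$

The result follows from $\|q-p^\star\|_{L^1}\le\|\nu-p^\star\|_{L^1}+\|p^\star*\mathsf{Lap}_n-p^\star\|_{L^1}$. ∎

### A.4 Analysis of the oracle sampler (proof of Proposition 1)

Put $\theta_k=\frac12\log(1/\alpha_k)$, so that $\sum_k\theta_k\ge\frac12\log2$. The true score is $s_{X_k}(x)=-x$. Step $k$ of (1) therefore multiplies by $(1+\alpha_k)/(2\sqrt{\alpha_k})=\cosh\theta_k$. The output is $SY_K$, where

$$
S=e^{\theta_1}\prod_{k=2}^K\cosh\theta_k\ge1+\frac12\sum_{k=1}^K\theta_k^2\ge1+\frac{(\log2)^2}{8K}.
$$

Testing with the cosine of the first coordinate gives

$$
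\mathbb E\cos G_1-\mathbb E\cos(SG_1)=e^{-1/2}-e^{-S^2/2}\gtrsim1/K.\tag{32}
$$

This proves the first claim in (a). With initial smoothing, the score is $-x/(1+\tau\overline\alpha_k)$, which only increases each multiplier.

For (b), we have $\sum_k\theta_k^2\le1/4$. Hence $S\le e^{5/8}$ and $\alpha_k^{-1/2}\le e^{1/2}$. Unrolling (1) gives

$$
\|Y-SY_K\|\le2\sum_{k=2}^K(1-\alpha_k)\big\|\widehat s_{X_k}(Y_k)-s_{X_k}(Y_k)\big\|.
$$

The left side of (32) is at most $2\mathsf{TV}(p_Y,p^\star)+\mathbb E[2\wedge\|Y-SY_K\|]$, which proves (b). ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

Write $\ell=\ell_{w,k}(x)$ and $\ell'=\ell_{w,k-1}(x')$. The definition of the posterior gives $\mathsf Ee^{\|U\|^2/2}=e^\ell$, an identity used in empirical Bayes analysis (Jiang and Zhang, 2009) and by Cai and Li (2025). Jensen's and Markov's inequalities give

$$
\|m\|^2+\operatorname{tr}\Sigma=\mathsf E\|U\|^2\le2\ell,\qquad\mathsf P(\|U\|^2\ge2\ell+2y)\le e^{-y}.\tag{33}
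$$

By (18), $\|a-x'\|^2/t_{k-1}=(1+2\lambda)\|U_a-\delta m\|^2$. Since $(1+2\lambda)\delta=\lambda$,

$$
e^{\ell-\ell'}=\mathsf E\exp\Big(\frac{\|U\|^2-(1+2\lambda)\|U-\delta m\|^2}2\Big)=\mathsf E\exp\Big(-\lambda\langle U,W\rangle-\frac{\lambda\delta}2\|m\|^2\Big).
$$

Completing the square gives $\langle U,W\rangle\ge-\|m\|^2/4$. Thus $\ell-\ell'\le\lambda\ell/2$, and $\ell\le2\ell'$ because $\lambda\le1$. As $\mathsf EV=0$, the same identity reads

$$
\ell-\ell'=-\lambda\operatorname{tr}\Sigma+\log\big(1+\mathsf E\psi(\lambda V)\big)-\frac{\lambda\delta}2\|m\|^2.\tag{34}
$$

By (8) and (18),

$$
r_{w,k}(x)=\ell-\ell'+\frac d2\log\big((1+2\lambda)(1-\delta)^2\big)+\log\det(I_d+\gamma\Sigma).
$$

Substituting (34) proves (19).

Now suppose that $\ell\le B$. The tail bound in (33) gives $\mathsf E\|U\|^8\lesssim B^4$, and hence $\mathsf EV^4\lesssim B^4$. Also,

$$\lambda V\ge-\lambda(\|m\|^2/4+\operatorname{tr}\Sigma)\ge-2\lambda B\ge-1.$$

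For $y\ge-1$, we have

$$
0\le\psi(y)\le y^2,\qquad|\psi'(y)|\le2|y|.\tag{35}
$$

Thus $0\le\mathsf E\psi(\lambda V)\lesssim\lambda^2B^2$, and (34) gives the last claim in (20). Finally, $0\le\lambda-\gamma\le\lambda^2$ implies

$$
|\log\det(I_d+\gamma\Sigma)-\lambda\operatorname{tr}\Sigma|\le\lambda^2\operatorname{tr}\Sigma+\tfrac12\lambda^2(\operatorname{tr}\Sigma)^2.
$$

Since $d\le B$, every term of (19) is $O(\lambda^2B^2)$. ∎

### B.2 Proof of Lemma 2

Write $\ell_k=\ell_{w,k}(x_k)$. We show by induction that $\ell_k\le\Lambda+k/K$. The case $k=1$ holds by assumption.

If the claim holds at $k-1$, then Lemma 1 gives $\ell_k\le2\ell_{k-1}\le4\Lambda$. By (16), we may apply (20) with $B=4\Lambda$. For $C_1$ large, this gives

$$\ell_k\le\ell_{k-1}+O(\lambda^2\Lambda^2)\le\ell_{k-1}+1/K,$$

which completes the induction. Summing the defect bound in (20) gives $|R_w(x)|\le O(K\lambda^2\Lambda^2)\le\eta$. ∎

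### B.3 Proof of Lemma 3

The trajectory is smooth in $\theta$ by the implicit function theorem. Put $u_k=\dot x_k/\sqrt{t_k}$. In Steps 1–3, fix $k\ge2$ and omit its subscript.

**Step 1: Differentiating the posterior.** We have $\dot U=-u$. The derivative of $\log w_a-\|U_a\|^2/2$ is $g_a=f_a+\langle U_a,u\rangle$. Hence, for any function $H$ of the atom that depends smoothly on $\theta$,

$$
\frac{\mathrm d}{\mathrm d\theta}\mathsf EH=\mathsf E\dot H+\mathsf{Cov}(H,g).
$$

With $c=\mathsf{Cov}(U,g)$, this gives

$$
\begin{gathered}
\dot m=c-u,\qquad\dot W=-c,\qquad\dot\Sigma=\mathsf{Cov}(WW^\top,g),\\
\dot V=-\langle u,W\rangle-\langle U,c\rangle-\mathsf{Cov}(\|W\|^2,g).
\end{gathered}\tag{36}
$$

**Step 2: The energy inequality.** Differentiating $x_{k-1}=x_k+\delta\sqrt{t_k}\,m$ gives

$$
u_{k-1}=\sqrt{1+2\lambda}\,\big((1-\delta)u+\delta c\big)=\sqrt{1+\lambda\delta}\,(u+\gamma c).
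$$

Therefore $\|u_{k-1}\|^2\ge\|u\|^2+2\gamma\langle u,c\rangle$. Moreover,

$$
\langle u,c\rangle=\mathsf{Cov}(g-f,g)\ge\tfrac12\mathsf{Var}(g)-\tfrac12\mathsf{Var}(f).
$$

This proves (22).

**Step 3: Differentiating the one-step defect.** Let $\sigma=\mathsf{Var}(g)^{1/2}$. By Lemma 2, the bounds (20) hold with $B=2\Lambda$. Cauchy–Schwarz and (36) give

$$
\|c\|\lesssim\sqrt\Lambda\,\sigma,\qquad(\mathsf E\dot V^2)^{1/2}\lesssim\sqrt\Lambda\,\|u\|+\Lambda\sigma.
$$

We differentiate the three nonconstant terms of (19).

- The derivative of the bracketed term is $\mathsf{Cov}(W^\top AW,g)$, where $A=\gamma(I_d+\gamma\Sigma)^{-1}-\lambda I_d$. Since $\|A\|\le\lambda^2(1+\|\Sigma\|)\lesssim\lambda^2\Lambda$, this derivative is $O(\lambda^2\Lambda^2\sigma)$.
- Since $1+\mathsf E\psi(\lambda V)\ge1$, the derivative of its logarithm has absolute value at most
$$
|\mathsf{Cov}(\psi(\lambda V),g)|+\lambda\,\mathsf E|\psi'(\lambda V)\dot V|.
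$$
By (35) and $\mathsf EV^4\lesssim\Lambda^4$, this is $O(\lambda^2\Lambda^2\sigma+\lambda^2\Lambda^{3/2}\|u\|)$.
- The derivative of the last term has absolute value at most $\lambda^2\|m\|\,\|c-u\|\lesssim\lambda^2(\Lambda\sigma+\sqrt\Lambda\,\|u\|)$.

Altogether,

$$
\Big|\frac{\mathrm d}{\mathrm d\theta}r_{w,k}(x_k)\Big|\lesssim\lambda^2\big(\Lambda^2\sigma_k+\Lambda^{3/2}\|u_k\|\big).\tag{37}
$$

**Step 4: Summation.** Let $F=\|u_1\|+\max_{k\ge2}(\mathsf E_kf^2)^{1/2}$. Summing (22) and using $K\gamma\ge1$ gives

$$
\|u_k\|^2+\gamma\sum_{j=2}^k\sigma_j^2\le K\gamma F^2\qquad\text{for every }k.
$$

Since $K\gamma\le\Lambda$, we obtain $\|u_k\|\le\sqrt\Lambda\,F$. Cauchy–Schwarz gives $\sum_k\sigma_k\le KF$. Summing (37) now bounds the derivative of $R_w(x)$ by $O(K\lambda^2\Lambda^2F)$. By (16), this is at most $\eta F$ for $C_1$ large. ∎

### B.4 Proof of Lemma 4

Let $w(\theta)=(1-\theta)w+\theta w'$, whose support is constant for $0<\theta<1$. The density $p_{w(\theta),t}$ is a convex combination of $p_{w,t}$ and $p_{w',t}$. Hence $\ell_{w(\theta),1}(x)\le\Lambda$.

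Here $f_a=(w'_a-w_a)/w_a(\theta)$. Outside $E$, we have $|f_a|\le e^\omega-1\le2\omega$.

By Lemma 2, $\mathsf P_k(a)\le e^{2\Lambda}w_a(\theta)/|w(\theta)|$. Also $w_a(\theta)\ge\theta(1-\theta)(w_a+w'_a)$. Summing over the atoms in $E$ gives

$$
\mathsf E_k[f^2\mathbf 1_E]\le\frac{e^{2\Lambda}}{|w(\theta)|}\sum_{a\in E}\frac{(w'_a-w_a)^2}{w_a(\theta)}\le\frac{e^{2\Lambda}\varepsilon}{\theta(1-\theta)}.
$$

Lemma 3 therefore yields

$$
\Big|\frac{\mathrm d}{\mathrm d\theta}R_{w(\theta)}(x)\Big|\le\eta\Big(2\omega+\frac{e^\Lambda\sqrt\varepsilon}{\sqrt{\theta(1-\theta)}}\Big).
$$

The mixture densities are positive. They and their spatial derivatives are jointly continuous on $[0,1]\times\mathbb R^d$, and the inverse maps are uniformly $2$-Lipschitz. So the trajectory and $R_{w(\theta)}(x)$ are continuous up to $\theta=0$ and $\theta=1$. Integrating, and using $\int_0^1(\theta(1-\theta))^{-1/2}\,\mathrm d\theta=\pi<4$, proves the lemma. ∎

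### B.5 Proof of Lemma 5

Set $B=\log(2^d|\mathcal A|)+2\log(nK)$, so that $d\le B\lesssim d\log n+\log K$. Since $(\log n)^2\le\sqrt{K/C_0}$,

$$
K\lambda^2B^2\lesssim\frac{d^2(\log n)^4}K+\frac{(\log n)^2(\log K)^2}K\lesssim C_0^{-1/2}.
$$

For $C_0$ large, Lemma 1 therefore gives $|r_{w,k}(x)|\le1/K$ whenever $\ell_{w,k}(x)\le B$.

By (17), $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, and Cauchy–Schwarz,

$$
\int e^{\ell_{w,k}/2}p_{w,t_k}\le2^{d/2}\sum_a\sqrt{w_a/|w|}\le\sqrt{2^d|\mathcal A|}.
$$

Markov's inequality gives

$$
\int_{\{\ell_{w,k}>B\}}p_{w,t_k}\le\frac1{nK}.\tag{38}
$$

Draw $\widetilde z_K\sim p_{w,t_K}$ and set $\widetilde z_{k-1}=T_{w,k}(\widetilde z_k)$. Let $\mathcal D_k$ be the event that $\ell_{w,j}(\widetilde z_j)\le B$ for all $j>k$. The maps are bijections, so this event is determined by $\widetilde z_k$.

The density of $\widetilde z_k$ at a trajectory point $x_k$ is $p_{w,t_k}(x_k)\exp(-\sum_{j>k}r_{w,j}(x_j))$. On the set corresponding to $\mathcal D_k$, it is at most $e\,p_{w,t_k}(x_k)$. Hence, for every Borel set $S$,

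$$
\mathbb P(\mathcal D_k,\ \widetilde z_k\in S)\le e\int_Sp_{w,t_k}.\tag{39}
$$

Decompose $\mathcal D_1^{\mathrm c}$ according to the largest $k$ with $\ell_{w,k}(\widetilde z_k)>B$. Then (38) and (39) give $\mathbb P(\mathcal D_1^{\mathrm c})\le e/n$. Adding (39) with $k=1$ completes the proof. ∎

### B.6 Proof of Lemma 6

Write $\widehat p=p_{w,t}$, $\widehat s=\nabla\log\widehat p$, and $D=\|p_{w,t/2}-p_{t/2}\|_{L^1}$. Convolving with $\varphi_{t/2}$ and with its gradient gives

$$
\|\widehat p-p_t\|_{L^1}\le D,\qquad\sqrt t\int\|\nabla\widehat p-\nabla p_t\|\le\sqrt{2d}\,D.
$$

The set $\{\widehat p<p_t/2\}$ has $p_t$-mass at most $2D$.

Let $Z=X_0+\sqrt t\,G$. Since $\sqrt t\,s_t(Z)=-\mathbb E[G\mid Z]$, Jensen's inequality gives $\int e^{t\|s_t\|^2/4}p_t\le2^{d/2}$. So the set $\{t\|s_t\|^2>2d+4\log n\}$ has $p_t$-mass at most $1/n$.

Outside these two sets, the identity $\widehat s-s_t=[\nabla\widehat p-\nabla p_t+s_t(p_t-\widehat p)]/\widehat p$ gives

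$$
\sqrt t\,\|\widehat s-s_t\|\,p_t\le2\sqrt t\,\|\nabla\widehat p-\nabla p_t\|+2\sqrt{2d+4\log n}\,|\widehat p-p_t|.
$$

Integrating this inequality, and bounding the truncated error by one on the two exceptional sets, proves the lemma. ∎
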